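# Learning Category Indices: A Short Proof of Approximation Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An index maps features to categories, and retrieves for an instance every category named by one of its features. Madani, Greiner, Kempe and Salavatipour showed that minimizing false positives, under a budget on false negatives, is NP-hard to approximate. The factor is $(1-\epsilon)\ln B$ when each feature occurs in at most $B$ instances, for large $B$, and $k-1-\epsilon$ when each instance has at most $k\ge 3$ features. Their proof quotes two deep theorems on set cover. We prove both bounds by elementary arguments whose only outside ingredient is the PCP theorem, in its form for 3SAT with five occurrences per variable. The main idea is to weight the two sides of a bipartite constraint graph with different biases, which makes a multilayered PCP unnecessary.

## 1 Introduction

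A learner facing many thousands of categories cannot afford to run a classifier for each of them on every input. The *recall systems* of Madani et al. [MGKS07] first consult an index, which uses the features of an instance to propose a few candidate categories. The main theorem of that paper says that a good index is hard to find, even approximately.

The published proof is brief because it passes the work on to two theorems about set cover. One needs Feige's multi-prover system and partition systems, with Trevisan's choice of parameters [Fei98, Tre01]. The other needs a multilayered PCP and the shifting theory of intersecting families [DGKR03]. Both rest on Raz's parallel repetition theorem [Raz98], applied on top of the PCP theorem.

In this paper, we derive the theorem from the PCP theorem with none of these tools. Two observations make this possible. First, many features can share one false positive, so an index can count distinct labels directly. This replaces the partition systems. Second, the layers in [DGKR03] are there because a bipartite construction can be covered by taking one whole side. That cover does no harm if the intended solution pays almost nothing on that side, and a small bias arranges this.

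In Sec. 2, we state the theorem and prove it from two lemmas. Sec. 3 proves both lemmas. Sec. 4 identifies what is borrowed from earlier work, and Sec. 5 concludes.

## 2 Hardness of Indexing

### 2.1 Problem Formulation and Complexity

A training set $S$ consists of finitely many instances $x=\langle F_x,Y_x\rangle$, with features $F_x$ and true categories $Y_x\neq\emptyset$. An index gives each feature $f$ a set $C(f)$ of categories, and on $x$ it retrieves $\tilde Y_x=\bigcup_{f\in F_x}C(f)$. Its *fn-count* is $\sum_x|Y_x\setminus\tilde Y_x|$ and its *fp-count* is $\sum_x|\tilde Y_x\setminus Y_x|$. It is a $(\theta_-,\theta_+)$-index if these counts are at most $\theta_-$ and $\theta_+$ respectively. Let $\theta_+^*$ be the least fp-count among indices with fn-count at most $\theta_-$.

**Theorem 2.1** *Fix $\epsilon>0$ and an integer $\theta_-\ge0$.*

1. *For every fixed $B$ above an absolute constant, it is NP-hard to compute a $(\theta_-,\theta_+)$-index with $\theta_+<\theta_+^*(1-\epsilon)\ln B$, on inputs where the largest number of instances sharing a feature is $B$.*
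2. *For every fixed $k\ge3$, it is NP-hard to compute a $(\theta_-,\theta_+)$-index with $\theta_+<\theta_+^*(k-1-\epsilon)$, on inputs where the largest number of features of an instance is $k$.*

The statement in [MGKS07] leaves the range of $B$ implicit, but the set cover bound it quotes is likewise a bound for large $B$.

As in [MGKS07], we use two categories. Every instance belongs to $c_2$, so mapping all features to $c_2$ is free. An instance is *positive* if it also belongs to $c_1$, and *negative* otherwise. Let $T$ be the set of features mapped to $c_1$. There are no false negatives exactly when $T$ meets every positive instance, and we then call $T$ a *cover*. The fp-count is the number of negative instances that $T$ meets, which we call its *cost*. For $\theta_-=0$, then, $\theta_+^*$ is the least cost of a cover.

Three adjustments leave this optimum unchanged, and we make them silently.

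- Each negative instance receives a private feature, so that these instances are nonempty and distinct.
- Negative instances on fresh features raise the relevant maximum to exactly $B$ or $k$.
- If $\theta_->0$, one featureless instance with $\theta_-$ new categories uses up the budget of false negatives.

It suffices to show that telling $\theta_+^*\le a$ from $\theta_+^*\ge b$ is NP-hard, where $b/a$ is at least the claimed factor. An index as in the theorem would have fp-count below $b$ in the first case, and no feasible index does in the second.

### 2.2 Two Lemmas

A *Label Cover* problem consists of a biregular bipartite graph $(U,V,E)$, a finite label set $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, where $u\in U$ and $v\in V$. A labeling $\sigma:U\cup V\to\Sigma$ *satisfies* $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges that one labeling satisfies.

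**Lemma 2.2** *There is a constant $\gamma>0$ such that, for every fixed integer $m\ge1$, it is NP-hard to tell value $1$ from value at most $\delta_m=2^{1-\gamma m}$. This holds with $|\Sigma|$ depending only on $m$, and with the degrees in $U$ below $2^{6m^2}$.*

This is a weak form of the usual hardness of Label Cover. A reader who accepts parallel repetition can skip its proof.

Let $\mu_p$ be the distribution on subsets of $\Sigma$ that includes each element independently with probability $p$.

**Lemma 2.3** *Let $s\ge2$ be an integer, $1/s<p<1$ and $0<\eta<1$. There is an integer $t\ge1$, independent of $\Sigma$, such that every family $\mathcal A$ with $\mu_p(\mathcal A)\ge\eta$ has members $A_1,\dots,A_s$, not necessarily distinct, whose union misses at most $t$ elements of $\Sigma$.*

### 2.3 Features in Few Instances

**Proof of Theorem 2.1(1).** Apply Lemma 2.2 with $m=\lfloor\sqrt{(\log_2B)/6}\rfloor$. The features are the pairs $(u,a)\in U\times\Sigma$.

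- For each $u\in U$, there is a positive instance $\{(u,a):a\in\Sigma\}$.
- For each $(v,b)\in V\times\Sigma$, there is a negative instance $\{(u,a):uv\in E,\ \pi_{uv}(a)=b\}$.

The feature $(u,a)$ lies in $1+\deg u\le B$ instances.

If $\sigma$ satisfies every edge, then $\{(u,\sigma(u)):u\in U\}$ is a cover. It meets only the negative instances $(v,\sigma(v))$, so its cost is $|V|$.

Suppose instead that the value is at most $\delta_m$, and let $T$ be a cover. For each $u$, choose $\sigma(u)$ with $(u,\sigma(u))\in T$. Let $\ell_v$ be the number of distinct labels $\pi_{uv}(\sigma(u))$ as $u$ ranges over the neighbors of $v$. Then $T$ costs at least $\sum_v\ell_v$. Giving $v$ the most frequent of these labels satisfies at least a $1/\ell_v$ fraction of its edges. By regularity and convexity,
$$\delta_m\ \ge\ \frac1{|V|}\sum_v\frac1{\ell_v}\ \ge\ \frac{|V|}{\sum_v\ell_v}.$$
So $T$ costs at least $|V|/\delta_m$. The gap is $1/\delta_m=2^{\Omega(\sqrt{\log B})}$, which exceeds $\ln B$ for large $B$. $\square$

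### 2.4 Instances with Few Features

**Proof of Theorem 2.1(2).** Let $s=k-1$. Take $\eta=1/N$, where $N>2$ is a multiple of $s$ so large that
$$\frac{(1-\eta)^2}{1/s+2\eta}\ \ge\ s-\epsilon. \tag{1}$$
Put $p=1/s+\eta$. Take $t$ from Lemma 2.3, and an integer $r$ with $(1-\eta^t)^r<\eta$. Finally, apply Lemma 2.2 with $m$ so large that $\delta_m t^2r\le\eta$.

The two sides receive different biases:
$$\mu_u=\mu_p\quad(u\in U),\qquad\qquad \mu_v=\mu_\eta\quad(v\in V).$$
The features are the pairs $(w,A)$ with $w\in U\cup V$ and $A\subseteq\Sigma$.

- For each edge $uv$, there is a positive instance $\{(u,A_1),\dots,(u,A_s),(v,A')\}$ whenever
$$A_1\cup\dots\cup A_s\cup\pi_{uv}^{-1}(A')=\Sigma.$$
- For each feature $(w,A)$, there are $\deg(w)\,N^{|\Sigma|}\mu_w(A)$ negative instances $\{(w,A)\}$. This number is an integer because $Np$ and $N\eta$ are.

Every instance has at most $k$ features, and the construction takes polynomial time since $\Sigma$ is fixed. Given $T$, let $\mathcal A_w=\{A:(w,A)\notin T\}$. In units of $|E|N^{|\Sigma|}$, the cost of $T$ is
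$$\mathbb E_{uv\in E}\Big[\big(1-\mu_u(\mathcal A_u)\big)+\big(1-\mu_v(\mathcal A_v)\big)\Big]. \tag{2}$$

Suppose $\sigma$ satisfies every edge, and let $T=\{(w,A):\sigma(w)\in A\}$. In a positive instance, either $\sigma(u)$ lies in some $A_j$, or $\sigma(v)=\pi_{uv}(\sigma(u))$ lies in $A'$. So $T$ is a cover, and its cost is $p+\eta=1/s+2\eta$.

Now suppose the value is at most $\delta_m$, and let $T$ be any cover. Call $w$ *open* if $\mu_w(\mathcal A_w)\ge\eta$. We show that few edges join two open vertices, by giving each open vertex a short list of labels.

For open $u\in U$, Lemma 2.3 provides $A_1,\dots,A_s\in\mathcal A_u$ whose union misses a set $L_u$ with $|L_u|\le t$.

For open $v\in V$, consider the sets $\pi_{uv}(L_u)$ for its open neighbors $u$. None is contained in a member $A'$ of $\mathcal A_v$, since otherwise $\{(u,A_1),\dots,(u,A_s),(v,A')\}$ would be a positive instance missed by $T$. In particular, none is empty. Take a maximal pairwise disjoint collection of these sets, and let $L_v$ be its union. By maximality, $L_v$ meets every one of the sets $\pi_{uv}(L_u)$. A $\mu_\eta$-random set contains each member of the collection independently, with probability at least $\eta^t$. If there were $r$ or more members, we would get $\mu_v(\mathcal A_v)\le(1-\eta^t)^r<\eta$. Hence $|L_v|\le tr$.

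Label each vertex that has a nonempty list by an independent uniform element of that list, and label the rest arbitrarily. An edge with two open ends is satisfied with probability at least $1/(t^2r)$. Such edges therefore form a fraction at most $\delta_mt^2r\le\eta$ of $E$. On every other edge, one of the two terms in (2) exceeds $1-\eta$. So $T$ costs at least $(1-\eta)^2$, and (1) gives the required gap. $\square$

## 3 Proofs of the Lemmas

### 3.1 Label Cover from the PCP Theorem

The following is the one result that we quote.

**Theorem 3.1** (PCP theorem [AS98, ALM+98], in the form of [Fei98, Prop. 2.1.2]) *There is a constant $0<\kappa<1$ for which the following is NP-hard. Given a CNF formula with three distinct variables in each clause and each variable in exactly five clauses, tell whether it is satisfiable or every assignment violates at least a $\kappa$ fraction of its clauses.*

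**Proof of Lemma 2.2.** Let $n=16^m$. A vertex $u\in U$ is an $m\times n$ array of clauses. A label for $u$ chooses, separately in each cell, one of the seven assignments satisfying the clause there. A *probe* is a pair $(i,y)$ of a column and a variable, and a vertex $v\in V$ is a sequence of $m$ probes, one per row.

Join $u$ to $v$ if, in every row, the probed variable occurs in the clause of the probed cell. The map $\pi_{uv}$ reads off the values of the $m$ probed variables, which we call the *answers*. (We regard $\{0,1\}^m$ as a subset of $\Sigma=\{1,\dots,7\}^{mn}$.) The graph has polynomial size and is biregular, with degree $(3n)^m<2^{6m^2}$ in $U$. A satisfiable formula gives value $1$.

Suppose that every assignment violates at least a $\kappa$ fraction of the clauses, and fix a labeling $\sigma$. Draw a uniform edge by drawing $u$ and then, independently in each row, a uniform column and a uniform variable of the clause there. Take the answers from $\sigma(u)$, and put
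$$P_j=\mathbb E\sum_{b\in\{0,1\}^j}\Pr[\text{the first $j$ answers are }b\mid\text{the first $j$ probes}]^2 .$$
Thus $P_0=1$. We claim that, for $0\le j<m$,
$$P_{j+1}\le(1-\kappa/3)P_j+2^{j+1}/\sqrt n. \tag{3}$$

Condition on the first $j$ probes and fix $b$. Let $G$ be the event that the first $j$ answers are $b$, and let $\alpha=\Pr[G]$. This event is determined by $u$. The clauses $K_1,\dots,K_n$ of row $j+1$ are still independent and uniform. Put $\alpha_i=\Pr[G\mid K_i]$. The variables $\alpha_i-\alpha$ are the projections of $\mathbf 1_G$ onto mutually orthogonal spaces, namely the mean-zero functions of each $K_i$. By Bessel's inequality, $\sum_i\mathbb E(\alpha_i-\alpha)^2\le1$. Hence, for the column $i$ of the next probe $(i,y)$,
$$\mathbb E|\alpha_i-\alpha|\le1/\sqrt n. \tag{4}$$

For $\beta\in\{0,1\}$, let $h_\beta=\Pr[G\text{ and the next answer is }\beta\mid i,y]$. Then $h_0+h_1=\mathbb E[\alpha_i\mid i,y]$, so (4) also bounds $\mathbb E|h_0+h_1-\alpha|$.

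Let $g_i(y)$ be a bit $\beta$ that maximizes $h_\beta$. Each $g_i$ is an assignment to the variables, so it violates $K_i$ with probability at least $\kappa$. When it does, $\sigma(u)$ disagrees with $g_i$ on at least one of the three variables of that cell. Using (4),
$$\mathbb E\min(h_0,h_1)=\Pr[G\text{ and the next answer is not }g_i(y)]\ \ge\ \tfrac13\,\mathbb E\big[\alpha_i\mathbf 1_{g_i\text{ violates }K_i}\big]\ \ge\ \tfrac13\big(\kappa\alpha-1/\sqrt n\big).$$
Now $\mathbb E\max(h_0,h_1)=\alpha-\mathbb E\min(h_0,h_1)$, and
$$h_0^2+h_1^2\le(h_0+h_1)\max(h_0,h_1)\le\alpha\max(h_0,h_1)+|h_0+h_1-\alpha|.$$
Therefore $\mathbb E[h_0^2+h_1^2]\le(1-\kappa/3)\alpha^2+2/\sqrt n$. Summing over $b$ and averaging over the first $j$ probes proves (3).

Since $\sqrt n=4^m$, iterating (3) gives $P_m\le(1-\kappa/3)^m+2^{1-m}\le3(1-\kappa/3)^m$. By Cauchy–Schwarz, the fraction of edges that $\sigma$ satisfies is
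$$\mathbb E_v\Pr[\text{the answers are }\sigma(v)\mid v]\le\sqrt{P_m}\le2(1-\kappa/3)^{m/2}.$$
Define $\gamma$ by $2^{-2\gamma}=1-\kappa/3$. $\square$

### 3.2 Nearly Covering the Label Set

**Proof of Lemma 2.3.** Start with $s$ copies $\mathcal A_1,\dots,\mathcal A_s$ of $\mathcal A$, and process the elements of $\Sigma$ one at a time. At element $a$, each family either *takes* $a$, keeping only its members that contain $a$, or *skips* $a$, keeping only the others. Then $a$ is deleted from the ground set.

Let $z_j$ be the fraction of the measure of $\mathcal A_j$ on sets containing $a$. Taking multiplies $\mu_p(\mathcal A_j)$ by $z_j/p$, and skipping multiplies it by $(1-z_j)/(1-p)$. Say $z_1$ is the largest of the $z_j$.

- If $z_1<1/s$, every family skips. Each measure grows by a factor of at least $\lambda=(1-1/s)/(1-p)>1$.
- If $z_1\ge1/s$, put $z=\min(z_1,p)$. The first family takes $a$, with factor at least $z/p$. Every other family chooses the option with the larger factor. That factor is at least $(1-z)/(1-p)$: when $z=z_1$ because $z_j\le z$, and when $z=p$ because one of the two factors is at least $1$. The product of the measures is thus multiplied by at least
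$$\frac{z(1-z)^{s-1}}{p(1-p)^{s-1}}\ \ge\ 1,$$
since $z(1-z)^{s-1}$ decreases on $[1/s,1]$.

The product of the measures starts at $\eta^s$ or more, never decreases, and never exceeds $1$. So the first case occurs at most $t=\lceil\log_\lambda(1/\eta)\rceil$ times. No family becomes empty, so the elements taken by the $j$th family form a member $A_j$ of $\mathcal A$. Only elements from the first case lie outside $A_1\cup\dots\cup A_s$. $\square$

## 4 Related Work

Theorem 2.1 and the use of two categories are due to Madani et al. [MGKS07]. Finding a cheapest cover in our sense is the Red-Blue Set Cover problem, whose connection to Label Cover is well known [CDKM00, DS04]. Sec. 2.3 is a reduction of that familiar kind, with the degree tracked.

The closest work is that of Dinur, Guruswami, Khot and Regev [DGKR03], which builds on the biased long code of Dinur and Safra [DS05]. Up to complementation, our positive instances in Sec. 2.4 are their hyperedges, and the decoding through disjoint sets is also theirs. They use a single bias, observe that a bipartite construction then cannot give a gap above $k/2$, and introduce the multilayered PCP to get past this. Our change is to use bias $1/s+\eta$ on one side and $\eta$ on the other. We have not seen the layers removed in this way before, although several biases appear together with a multilayered PCP in [SS11]. We recover the factor of [DGKR03], but not their further conclusion that all independent sets are tiny in the unsatisfiable case. Theorem 2.1 does not need that conclusion.

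Lemma 2.3 is the complemented form of Lemma 2.5 in the arXiv version of [DGKR03]. It goes back to Frankl's work on intersecting families, and is proved there by shifting and a Chernoff bound. Our greedy argument is in the spirit of coordinate-by-coordinate proofs of concentration [Tal95].

Lemma 2.2 is weaker than what Raz's theorem gives [Raz98]. Hiding the probed clauses among many unprobed ones, with a variance bound such as (4), is an idea of Feige and Kilian [FK00]. Moshkovitz's fortification [Mos14] is related, and collision probabilities also drive the analysis of Dinur and Steurer [DSt14].

Larger factors for hypergraph vertex cover are now available through heavier tools, and they carry over to indices by the reduction of [MGKS07]. Karthik and Minzer [KM26] give simpler multilayered PCPs. With the 2-to-1 Games theorem and Friedgut's junta theorem, they obtain $k-\epsilon$ for $k\ge4$ and $1+\sqrt2-\epsilon$ for $k=3$. The factor $k-\epsilon$ also follows from [KR08] and the recently announced proof of the Unique Games Conjecture [Ope26]. We use none of these results.

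## 5 Summary

We derived both hardness bounds for index learning, for all large $B$ and all $k\ge3$, from the PCP theorem. The argument consists of a variance estimate, a greedy procedure, and two direct reductions. It needs no parallel repetition theorem, partition systems, multilayered PCP or shifting. It would be interesting to know which other uses of multilayered PCPs can be replaced by unequal biases.
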